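# The implicit bias of hypergradient acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a flat loss, hypergradient descent (HDM) speeds up by letting its stepsize grow [GY26]. This note asks where the growing stepsize takes the iterates. We study linearly separable classification with the exponential or logistic loss, a small hypergradient learning rate and a small initial stepsize. The loss then decays as $\Theta(1/K^2)$. If HDM learns one stepsize per coordinate and divides the hypergradient by the squared loss, its iterates converge in direction to the classifier of maximum $\ell_{4/3}$ margin. More generally, each closed convex cone of positive semidefinite stepsizes containing the identity determines a norm whose margin is maximized.

With the usual division by the squared gradient norm, diagonal HDM has the same $\ell_{4/3}$ limit provided that $\|\nabla f\|/f$ eventually oscillates by a factor less than $\sqrt2$. Some such condition is necessary: we construct three weighted points in high dimension on which the margin stays suboptimal forever.

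## 1 Introduction and background

HDM tunes the stepsize of gradient descent by running gradient descent on the stepsize [ALAP99, BCR+17]. Write $f_k=f(x^k)$ and $g_k=\nabla f(x^k)$. With matrix stepsizes from a set $\mathcal P$ [CGYU25, GCYU25], the method is

$$P_{k+1}=\Pi_{\mathcal P}\Big[P_k+\eta\,\frac{\nabla f(x^k-P_kg_k)\,g_k^\top}{N_k}\Big],\tag{1}$$

$$x^{k+1}=x^k-P_{k+1}g_k,\tag{2}$$

where $\Pi_{\mathcal P}$ is the Frobenius projection and $\eta>0$ is the learning rate. We consider two normalizers:

- *gradient normalization*, $N_k=\|g_k\|^2$, the usual choice;
- *loss normalization*, $N_k=f_k^2$. On the losses below, the two agree up to bounded factors.

With scalar stepsizes and gradient normalization, (1)–(2) is the iteration of Gao and Yu [GY26], up to rescaling $\eta$ and clipping at zero. They show that vanishing curvature at the optimum lets HDM use larger stepsizes and beat the $\mathcal O(1/K)$ rate.

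Their examples of flat functions include the logistic and exponential losses. On separable data these have no minimizer, and every separating direction drives the loss to zero. If the stepsize is a matrix that grows without bound, it forgets its initial value, and the geometry of the method is entirely learned. This leads to our question:

*Which classifier does hypergradient acceleration choose?*

### 1.1 Flat functions without an optimum

Try a single data point, $f(x)=e^{-\langle a,x\rangle}$, and diagonal stepsizes. Products and powers of vectors are entrywise throughout.

- The gradient is always parallel to $a$, so (1) keeps adding multiples of $a^2$ to the diagonal.
- Step (2) therefore moves along $a^2a=a^3$.
- By Hölder's inequality, $a^3$ maximizes $\langle a,x\rangle/\|x\|_{4/3}$.

With several points, the gradient direction and the stepsizes drive each other, and it is unclear whether they settle. The answer depends on the normalizer.

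**Theorem 1.** *(Informal) On separable data, with small $\eta$ and $P_1$, diagonal HDM with loss normalization maximizes the $\ell_{4/3}$ margin. With gradient normalization it does so if $\|\nabla f\|/f$ eventually oscillates by a factor less than $\sqrt2$, but it fails on some data.*

**Earlier work.** Gradient descent maximizes the $\ell_2$ margin [SHN+18]. Steepest descent, mirror descent and fixed preconditioning maximize margins in a geometry supplied by the user [GLSS18, SGAA23, VBG+20]. Among adaptive methods, AdaGrad has a limit that depends on its initial conditions [GLSS18, QQ19]. Adam and Muon maximize the $\ell_\infty$ and spectral margins under suitable schedules [ZZC24, FST25], and for Adam the schedule matters [GV26].

We know of no earlier implicit-bias result for hypergradient methods. Our contribution concerns the limit, since faster decay of the loss is available from other stepsize rules [KMM+26].

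Three ingredients are borrowed. The link between $\ell_2$-bounded weights and the $\ell_{4/3}$ norm is known in multiple kernel learning [KBSZ11]. We bound the stepsize matrix by Novikoff's perceptron argument [Nov62]. Bounding the norm of the iterate by its path length is standard for steepest descent [GLSS18].

## 2 Hypergradient bias

This section makes **Theorem 1** precise. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. Labels are absorbed into the data $a_j\in\mathbb R^n$.

**A1.** $f(x)=\sum_{j=1}^m w_j\,\ell(\langle a_j,x\rangle)$, where $w_j>0$, $\sum_jw_j=1$, and $\ell(z)$ is $e^{-z}$ or $\log(1+e^{-z})$. The data are separable: $0\notin\mathcal U:=\operatorname{conv}\{a_j\}$.

**A2.** $\mathcal P$ is a closed convex cone of symmetric positive semidefinite matrices that contains $I$ and $P_1$.

### 2.1 Online stepsize learning on separable data

**The norm of a stepsize cone.** Define

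$$\|g\|_{\mathcal P^*}^2:=\max\{\langle g,Pg\rangle: P\in\mathcal P,\ \|P\|\le1\},$$

and let $\|\cdot\|_{\mathcal P}$ be the dual norm. The Cauchy–Schwarz and Hölder inequalities give the following examples.

| Stepsizes | $\Vert x\Vert_{\mathcal P}$, up to a constant factor |
|---|---|
| scalar, or all positive semidefinite matrices | $\ell_2$ |
| diagonal | $\ell_{4/3}$ |
| one scalar for each block $x_i\in\mathbb R^{n_i}$ | $\big(\sum_i n_i^{1/3}\Vert x_i\Vert^{4/3}\big)^{3/4}$ |
| left multiplication of a matrix variable | Schatten-$4/3$ |

The margin and its optimal value are

$$\operatorname{mar}(x):=\frac{\min_j\langle a_j,x\rangle}{\|x\|_{\mathcal P}},\qquad \gamma:=\max_{x\neq0}\operatorname{mar}(x)=\min_{u\in\mathcal U}\|u\|_{\mathcal P^*}>0 .$$

The function $\langle u,Qu\rangle$ is convex in $u$ and linear in $Q$. The minimax theorem therefore gives a good stepsize $Q^\star\in\mathcal P$:

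$$\|Q^\star\|\le1,\qquad \langle u,Q^\star u\rangle\ge\gamma^2\quad\text{for all }u\in\mathcal U.\tag{3}$$

**Flatness.** Both losses satisfy $0\le\ell''\le-\ell'\le\ell$ and $-\ell'\ge\ell/(1+\ell)$. With $R=\max_j\|a_j\|$, this gives

$$\|\nabla f(x)\|\le Rf(x),\qquad \nabla^2f(x)\preceq R^2f(x)I,\qquad f(x+v)\le e^{R\|v\|}f(x),\tag{4}$$

$$-\nabla f(x)/f(x)=\theta u\quad\text{for some }u\in\mathcal U\text{ and }\ \frac1{1+f(x)/\min_jw_j}\le\theta\le1.\tag{5}$$

Set $\omega_k=N_k/f_k^2$, which equals $1$ under loss normalization. By (5), whenever $f_k\le f_1$, the number $\omega_k$ lies between positive constants $\underline\omega$ and $\overline\omega$.

Step (1) is projected online gradient descent on the feedback

$$h_k(P)=\frac{f(x^k-Pg_k)-f_k}{N_k}.$$

The next lemma is a local version of the regret bound in [GY26]. It also shows that no null step is needed. Its proof is in Appendix A.1.

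**Lemma 1.** *Under **A1** and **A2**, there is $\varepsilon_0>0$, depending only on the data and $f_1$, with the following property. If $\eta\le\varepsilon_0$ and $\|P_1\|\le\varepsilon_0$, then for either normalization and all $k$ we have $R^2\|P_{k+1}\|f_k\le\frac12$, $\|P_{k+1}-P_k\|\le2\eta R^2/\underline\omega$, and*

$$f_{k+1}\le f_k-(1-R^2\|P_{k+1}\|f_k)\langle g_k,P_{k+1}g_k\rangle,\tag{6}$$

$$h_k(P_{k+1})-h_k(Q)\le\tfrac1{2\eta}\big(\|P_k-Q\|^2-\|P_{k+1}-Q\|^2\big)\quad\text{for all }Q\in\mathcal P,\tag{7}$$

$$\|P_{k+1}\|^2-\|P_k\|^2\le\frac{2\eta}{\omega_k}\Big(\frac1{f_{k+1}}-\frac1{f_k}\Big).\tag{8}$$

Inequality (8) says that the stepsize can only grow if the loss falls. We now show that it must grow. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ may depend on the problem, the initialization and $\eta$. Write $\tau_k:=\|P_k\|f_k$.

**Lemma 2.** (Acceleration) *In the setting of **Lemma 1**, $\|P_k\|=\Theta(k)$, $f_k=\Theta(k^{-2})$, and*

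$$\langle P_{k+1}-P_k,Q^\star\rangle\ge\eta\gamma^2/\omega_k-\mathcal O(1/k).\tag{9}$$

**Proof.** First suppose that $f_k$ decreases to a positive limit. Then $\sum_kh_k(P_{k+1})$ is bounded below. For $Q=I/(2R^2f_1)$, (4) and (5) give $h_k(Q)\le-c$ with a constant $c>0$. Summing (7) is then a contradiction, so $f_k\to0$.

Summing (8) gives $\|P_k\|^2=\mathcal O(1/f_k)$, and hence $\tau_k\to0$. By (4),
$$\nabla f(x^k-P_kg_k)=g_k+\mathcal O(\tau_kf_k).$$
Projection onto a convex cone cannot decrease the inner product with a member of the cone. So (1), (3) and (5) give

$$\langle P_{k+1}-P_k,Q^\star\rangle\ge\eta\gamma^2/\omega_k-\mathcal O(\tau_k+f_k).$$

Thus $\|P_k\|$ grows at least linearly, and its increments are bounded by **Lemma 1**. It follows that $f_k=\mathcal O(k^{-2})$ and $\tau_k=\mathcal O(1/k)$, which proves (9).

Finally, convexity and (4) give
$$\frac1{f_{k+1}}-\frac1{f_k}\le\frac{\langle g_k,P_{k+1}g_k\rangle}{f_kf_{k+1}}=\mathcal O(k),$$
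so $1/f_k=\mathcal O(k^2)$. □

### 2.2 Margin maximization

Define

$$s_K:=\log(1/f_K)=2\log K+\mathcal O(1),\qquad T_K:=\sum_{k<K}\tau_k=\Theta(\log K).$$

The margin is controlled by the ratio of these two quantities.

**Lemma 3.** (Reduction) *In the setting of **Lemma 1**,*

$$\min_j\langle a_j,x^K\rangle\ge s_K-\mathcal O(1),\qquad \|x^K\|_{\mathcal P}\le\sqrt{s_KT_K}+\mathcal O(1).$$

**Proof.** The first bound follows from $w_j\ell(\langle a_j,x^K\rangle)\le f_K\to0$ and $\ell(z)\ge e^{-z}/2$ for $z\ge0$.

For $P\in\mathcal P$ and any $v$,
$$\langle Pg,v\rangle^2\le\langle g,Pg\rangle\langle v,Pv\rangle\le\langle g,Pg\rangle\,\|P\|\,\|v\|_{\mathcal P^*}^2.$$
Therefore

$$\|x^{k+1}-x^k\|_{\mathcal P}^2\le\big(\|P_{k+1}\|f_k\big)\cdot\frac{\langle g_k,P_{k+1}g_k\rangle}{f_k}.$$

The first factor is $\tau_k+\mathcal O(k^{-2})$. By (6), the second is at most $s_{k+1}-s_k+\mathcal O(k^{-2})$. Sum the step lengths and apply Cauchy–Schwarz. □

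We can now prove the main positive result. For gradient normalization it involves the oscillation

$$\chi:=\frac{\limsup_k\|g_k\|/f_k}{\liminf_k\|g_k\|/f_k}\in[1,\infty).$$

**Theorem 2.** *Suppose **A1** and **A2** hold and $\eta,\|P_1\|\le\varepsilon_0$.*

*(a) With loss normalization,*

$$\operatorname{mar}(x^K)\ge\gamma-\mathcal O(1/\log K).$$

*If $x^\star=\arg\min\{\|x\|_{\mathcal P}:\langle a_j,x\rangle\ge1\ \forall j\}$ is unique, as it is for every norm in the table, then $x^K/(2\log K)\to x^\star$.*

*(b) With gradient normalization, $\liminf_K\operatorname{mar}(x^K)\ge\gamma/\chi$.*

**Proof.** (a) Summing (9) and (8) gives

$$\|P_k\|\ge\eta\gamma^2k-\mathcal O(\log k),\qquad \|P_k\|^2f_k\le2\eta+\mathcal O(k^{-2}).$$

When we divide the second bound by the first, the learning rate cancels:

$$\tau_k\le\frac2{\gamma^2k}+\mathcal O\Big(\frac{\log k}{k^2}\Big).$$

Consequently,

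$$T_K\le s_K/\gamma^2+\mathcal O(1).\tag{10}$$

**Lemma 3** now gives the margin bound. It also shows that $x^K/(2\log K)$ is bounded, and that every limit point is feasible with norm at most $1/\gamma=\|x^\star\|_{\mathcal P}$.

(b) Let $\omega_-$ and $\omega_+$ be the lower and upper limits of $\omega_k$, so that $\chi^2=\omega_+/\omega_-$. The same two sums give
$$\|P_k\|\ge(\eta\gamma^2/\omega_+-o(1))k,\qquad \|P_k\|^2f_k\le2\eta/\omega_-+o(1).$$
Hence $T_K\le(\chi^2/\gamma^2+o(1))s_K$, and **Lemma 3** applies. □

The limit in (a) does not depend on $x^1$, $P_1$, $\eta$ or the weights. The user chooses only which stepsizes may be learned, and this choice determines the regularizer.

### 2.3 The role of the normalization

Part (b) suggests that any oscillation costs some margin. For diagonal stepsizes, a moderate oscillation in fact costs nothing.

**Theorem 3.** *In the setting of **Theorem 2**, take diagonal stepsizes and gradient normalization. If $\chi<\sqrt2$, then both conclusions of **Theorem 2**(a) hold, with the $\ell_{4/3}$ norm.*

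The proof is in Appendix A.2. By (5), the condition can sometimes be checked in advance.

**Corollary 1.** *The condition $\chi<\sqrt2$ holds whenever $R$ is less than $\sqrt2$ times the maximum $\ell_2$ margin.*

What can a large oscillation do? When $\|g_k\|/f_k$ jumps up, gradient normalization nearly switches off the learning. The iterates then overshoot using outdated stepsizes. When the ratio drops again, HDM learns the geometry of the point it has overshot to, and the process can repeat.

**Theorem 4.** *There are three weighted separable points, with the exponential loss, that have the following property. For every sufficiently small $\eta>0$, diagonal HDM with gradient normalization, started at $x^1=0$ and $P_1=0$, satisfies*

$$\limsup_K\operatorname{mar}(x^K)<\gamma .$$

The construction is in Appendix A.3. On these data both normalizations give loss $\Theta(1/K^2)$, but they choose different classifiers. The example has very large dimension and very unequal weights. We do not know whether failure occurs in small dimension, and we do not claim that $\sqrt2$ is sharp.

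## A Proof of main results

### A.1 Proof of Lemma 1

Suppose the claims hold for all steps before $k$. Then $f_k\le f_1$, and summing (8) gives

$$\|P_k\|^2f_k^2\le\|P_1\|^2f_1^2+2\eta f_1/\underline\omega.\tag{11}$$

For small $\varepsilon_0$, this implies $R^2\|P_k\|f_k\le\frac14$. By (4), the gradient at $x^k-P_kg_k$ has norm at most $2Rf_k$. Hence $\|P_{k+1}-P_k\|\le2\eta R^2/\underline\omega$. Decreasing $\varepsilon_0$ if needed, we get $R^2\|P_{k+1}\|f_k\le\frac12$.

For every $P$ in the convex hull of $0,P_k,P_{k+1}$, (4) now gives $\nabla^2f(x^k-Pg_k)\preceq2R^2f_kI$. Taylor's theorem and $\|Pg\|^2\le\|P\|\langle g,Pg\rangle$ prove (6).

The same Hessian bound shows that $h_k$ is smooth on $[P_k,P_{k+1}]$ with constant $2R^4f_1/\underline\omega$. This is at most $1/\eta$ for small $\varepsilon_0$. Since $h_k$ is also convex,

$$h_k(P_{k+1})-h_k(Q)\le\langle\nabla h_k(P_k),P_{k+1}-Q\rangle+\tfrac1{2\eta}\|P_{k+1}-P_k\|^2.$$

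By optimality of the projection, the inner product is at most $\frac1\eta\langle P_k-P_{k+1},P_{k+1}-Q\rangle$. This proves (7).

Take $Q=0$ and use $(f_k-f_{k+1})/f_k^2\le1/f_{k+1}-1/f_k$ to obtain (8). □

### A.2 Proof of Theorem 3

Replacing $(a_j,x,P,\eta)$ by $(a_j/\gamma,\gamma x,\gamma^2P,\gamma^2\eta)$ preserves the iteration, so assume $\gamma=1$. Identify diagonal matrices with vectors.

Let $u^\star$ minimize $\|u\|_4$ over $\mathcal U$, and put $q=(u^\star)^2$, so that $\|q\|=1$. At step $k$, let $u\in\mathcal U$ be the vector in (5), and set $p=P_k/\|P_k\|$ and $\delta=u-u^\star$. Define

$$A=\langle p,u^2\rangle,\qquad B=\langle p,q\rangle,\qquad C=\langle p,u^\star u\rangle,\qquad E=\langle q,u^2\rangle,$$

$$S=\langle q,u^\star\delta\rangle,\qquad X=\langle p-Bq,u^\star\delta\rangle,\qquad D=\langle p,\delta^2\rangle,\qquad G=1-B^2+\langle q,\delta^2\rangle.$$

Optimality of $u^\star$ gives $S\ge0$. Cauchy–Schwarz gives
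$$|X|\le\sqrt{1-B^2}\sqrt{\langle q,\delta^2\rangle}\le G/2.$$
Expanding $u=u^\star+\delta$ gives

$$C=B+BS+X,\qquad A=B+2BS+2X+D,\qquad E=1+2S+\langle q,\delta^2\rangle.\tag{12}$$

In particular, $q$ satisfies (3). By **Lemma 2**, $B\le1$ is then bounded away from zero for large $k$.

Write $\Delta$ for a one-step increment. **Lemma 2**, (4) and (5) give

$$\Delta P=\frac\eta{\omega_k}u^2+\mathcal O(k^{-1}),\qquad \Delta x=\tau_kpu+\mathcal O(k^{-2}),\qquad \Delta s=\tau_kA+\mathcal O(k^{-2}).\tag{13}$$

Hence
$$\Delta\|P\|^2=\frac{2\eta}{\omega_k}\Delta(1/f)+\mathcal O(1),\qquad \Delta(1/f)\ge0.$$
Summing shows that every limit point of $\|P_k\|^2f_k$ lies in $[2\eta/\omega_+,2\eta/\omega_-]$. Therefore every limit point of

$$\nu:=\frac{\eta}{\omega_k\|P_k\|^2f_k}$$

lies in $[\frac1{2\chi^2},\frac{\chi^2}2]\subset(\frac14,1)$.

Consider the potential

$$V=\log f_k+\langle u^\star,x^k\rangle-\log B.$$

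Its first two terms correspond to the dual potential of [JT21], and the last measures the misalignment of the stepsizes. By **Lemma 3**, $V$ is bounded below. By (13),

$$\Delta V=\tau_k\big[C-A-\nu(E/B-A)\big]+\mathcal O(k^{-2}).$$

By (12), the bracket equals

$$-S\big[B+2\nu(1/B-B)\big]-(1-\nu)D-(1-2\nu)X-\nu G/B.$$

For large $k$, this is at most $-(\nu-|\frac12-\nu|)G\le-cG$ for a constant $c>0$. Thus $\sum_k\tau_kG<\infty$.

Finally, (12) gives $1-A\le1-B+G\le2G$. Consequently,

$$T_K\le\sum_{k<K}\tau_kA+\mathcal O(1)=s_K+\mathcal O(1).$$

This is (10), which implies both conclusions. □

### A.3 Proof of Theorem 4

**The data.** Let $\beta=8^{1/4}$ and

$$b_1=(3,1,\beta,0),\qquad b_2=(1,3,0,\beta),\qquad b_3=\Big(\frac32,\frac32,\frac{231}{2\beta^3},-\frac{4452}{\beta^3}\Big).$$

For a large parameter $M$, put $d=\lceil e^{M^2}\rceil$. In $\mathbb R^4\times\mathbb R^d\times\mathbb R^d$, take the separable points

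$$a_1=(b_1,0,0),\qquad a_2=(b_2,e^Md^{-1/2}\mathbf 1,0),\qquad a_3=(b_3,0,\mathbf 1).$$

Choose the weights so that $w_1/w_2=e^{2M}$ and $w_3=e^{-5M}/\sqrt d$. The two long blocks will affect the normalizer but will have almost no effect on the margins.

By **Lemma 1** and (11), every sufficiently small $\eta$ satisfies

$$R^2\max\{\|P_k\|,\|P_{k+1}\|\}f_k\le1/M\quad\text{for all }k.\tag{14}$$

Below, asymptotic notation refers to $M\to\infty$ and is uniform in $k$ and in such $\eta$.

**Step 1: the reduced dynamics.** Let $\bar x$ and $p$ be the first four coordinates of the iterate and of the stepsize. Define

$$\pi_j=w_je^{-\langle a_j,x\rangle}/f,\qquad \bar u=\sum_j\pi_jb_j,\qquad s=\log(1/f),$$

$$y=\log(\pi_1/\pi_2),\qquad z=\log(\sqrt d\,\pi_3),\qquad \Psi=s-2\max\{0,\,M-y^+,\,z\},$$

where $y^+=\max\{y,0\}$.

Suppose $z\le30M$ at all iterates so far. Then $\pi_3=o(1)$ and

$$\omega=\|\bar u\|^2+e^{2M}\pi_2^2+e^{2z}\asymp e^{s-\Psi}=\mathcal O(e^{60M}).$$

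By (14), each term of $f$ changes by a factor $1+o(1)$ between $x^k$ and $x^k-P_kg_k$. Therefore

$$\Delta p=\frac\eta\omega\big(\bar u^2+o(1)\big).\tag{15}$$

The first entry of $\bar u^2$ is at least $1-o(1)$. Since $P_1=0$, the first entry of $p$ is comparable to $\|p\|$, and $\langle p,\bar u^2\rangle\asymp\|p\|$.

The sum of the other $2d$ stepsizes increases by at most $2\eta$ per step, so it is $\mathcal O(e^{60M}\|p\|)$. Their contributions to $\Delta\langle a_2,x\rangle$ and $\Delta\langle a_3,x\rangle$ are respectively
$$\mathcal O(e^{62M}d^{-1})f\|p\|\qquad\text{and}\qquad\mathcal O(e^{90M}d^{-1/2})f\|p\|.$$
Both are $o(f\|p\|)$.

With $p$ denoting the updated stepsize, we get $\Delta s=(1+o(1))f\langle p,\bar u^2\rangle=o(1)$. For the bounded velocity $v=p\bar u/\langle p,\bar u^2\rangle$,

$$\frac{\Delta\bar x}{\Delta s}=v,\qquad \frac{\Delta y}{\Delta s}=\langle b_2-b_1,v\rangle+o(1),\qquad \frac{\Delta z}{\Delta s}=1-\langle b_3,v\rangle+o(1),\tag{16}$$

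where the first equality also holds up to $o(1)$. Moreover, (15) gives

$$\|\Delta p\|\asymp\Delta\|p\|,\qquad \Delta\|p\|^2\asymp\eta\,e^{\Psi}\Delta s.\tag{17}$$

When $p\propto b_i^2$ and $\bar u=b_j$, the velocity is $v_{ij}=b_i^2b_j/\langle b_i^2,b_j^2\rangle$. Direct calculation gives the following values.

| Velocity | $dy/ds$ | $dz/ds$ |
|---|---|---|
| $v_{11}=(27,1,\beta^3,0)/90$ | $-2/3$ | $-3/4$ |
| $v_{12}=(9,3,0,0)/18$ | $-2/3$ | $0$ |
| $v_{22}=(1,27,0,\beta^3)/90$ | $2/3$ | $50$ |
| $v_{21}=(3,9,0,0)/18$ | $2/3$ | $0$ |

**Step 2: one cycle.** Call an iterate a *start* if $|y-2M|\le1$, $z/M\in[-9.25,-1.75]$, and $z\le30M$ at all earlier iterates. The point $x^1$ is a start.

*Claim.* There is $c>0$ such that, for large $M$, every start is followed by another one. Between them, $s$ increases by at most $100M$ and $\bar x_3-2\bar x_4$ increases by at least $cM$.

It suffices to prove this along a subsequence of any sequence of starts with $M\to\infty$. Let $s_0$ and $\bar x_0$ be the values at the start, and put $t=(s-s_0)/M$. Follow the iterates until $t=100$ or $z>30M$.

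By (16), the linear interpolations of $y/M$, $z/M$, $(\Psi-s_0)/M$ and $(\bar x-\bar x_0)/M$ are uniformly Lipschitz in $t$. Pass to a uniformly convergent subsequence, and reuse the names $y,z,\Psi$ for the limits. Then

$$\Psi=t-2\max\{0,1-y^+,z\},\qquad y(0)=2,\qquad z(0)=50W-21.75$$

for some $W\in[\frac14,\frac25]$.

Before rescaling, $\Psi\le s$ always holds, with equality at a start. So (17) shows that, for $t>0$, the quantity $(\log(\|p\|^2/\eta)-s_0)/M$ converges to the running maximum of $\Psi$ on $[0,t]$. Together with (15) and (17), this gives two rules.

- *Freeze.* On a closed interval where $\Psi$ is strictly below its running maximum, $p$ changes by $o(\|p\|)$.
- *Reset.* Suppose the running maximum increases over a closed interval on which $y>0$. Then all but an $o(1)$ fraction of $p$ is added during this interval, so $p\propto b_1^2$ at its end, in the limit. This direction persists while $y>0$. The same holds with $y<0$ and $b_2^2$.

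These rules force the following trajectory.

1. **$0<t<3$.** Near $t=0$ we have $\Psi=t$, whatever $p$ is. A reset gives velocity $v_{11}$. The function $\Psi$ peaks at $\frac32$ when $t=\frac32$, then falls to $1$. At $t=3$ we have $y=0$ and $z=50W-24$.

2. **$3<t<\frac72$.** The stepsize is frozen at $p\propto b_1^2$. For every $\bar u\in[b_1,b_2]$, the velocity is a nonnegative combination of $v_{11}$ and $v_{12}$, so $y'$ is negative and bounded away from zero. Thus $y$ crosses zero at once and the velocity becomes $v_{12}$. Now $\Psi=t-2$, which regains its maximum at $t=\frac72$, when $y=-\frac13$.

3. **$\frac72<t<4$.** Near $t=\frac72$ we have $y<0$ and $z<1$, so $\Psi=t-2$, whatever $p$ is. A reset gives velocity $v_{22}$. At $t=4-W$, the variable $z$ reaches $1$ and $\Psi$ peaks at $2-W$. At $t=4$ we have $y=0$, $z=1+50W$ and $\Psi=2-100W$.

4. **$4<t<4+99W$.** The stepsize is frozen at $p\propto b_2^2$. As in phase 2, $y$ crosses zero at once, and the velocity becomes $v_{21}$. Now $\Psi=t-2-100W$, which regains its maximum at $t=4+99W$, when $y=66W>2$.

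5. **$4+99W<t\le1+198W$.** While $y>1$, the stepsize is, in the limit, a nonnegative combination of $b_2^2$ and $b_1^2$. The velocity is then a convex combination of $v_{21}$ and $v_{11}$, so $z'\le0$ and $\Psi'\ge1$. A reset gives velocity $v_{11}$. At $t=1+198W$, the variable $y$ passes through $2$, and
$$z=3.25-24.25W\in[-6.45,-2.8].$$

Throughout, $z\le21$ and $t<81$, so neither stopping condition occurs. The final value of $z$ is interior to $[-9.25,-1.75]$. Since the unscaled increments of $y$ are $o(1)$, another start occurs for large $M$.

The rescaled displacement of $\bar x$ over the cycle is

$$99W(v_{11}+v_{21})+\tfrac12(v_{12}+v_{22}).$$

Its third coordinate minus twice its fourth equals $(99W-1)\beta^3/90$, which is bounded away from zero. This proves the claim.

**Step 3: the margin.** Fix a large $M$. By the claim, there are infinitely many cycles, and $\bar x$ moves by a bounded amount within each. Hence $\bar x_3^K\ge2\bar x_4^K$ for all large $K$.

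Let $\gamma_0$ be the maximum $\ell_{4/3}$ margin of $\{b_1,b_2\}$ in $\mathbb R^4$. By symmetry and strict convexity, its unique maximizing direction is $(b_1+b_2)^3$, whose last two entries are equal and positive. Compactness gives $\gamma_1\in(0,\gamma_0)$, independent of $M$, such that

$$\min_{j\le2}\langle b_j,\bar x\rangle\le\gamma_1\|\bar x\|_{4/3}\qquad\text{whenever }\bar x_3\ge2\bar x_4.$$

The long block of $a_2$ has $\ell_4$ norm $e^Md^{-1/4}=o(1)$. By Hölder's inequality,

$$\limsup_K\operatorname{mar}(x^K)\le\gamma_1+o(1).$$

Conversely, extend the unit maximizer for $\{b_1,b_2\}$ by the blocks $0$ and $(C/d)\mathbf 1$, where $C$ is a large absolute constant. This vector has inner product at least $\gamma_0$ with all three points, and its $\ell_{4/3}$ norm is $1+o(1)$. Thus $\gamma\ge\gamma_0-o(1)$. Taking $M$ large completes the proof. □
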